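# Learning latent causal graphs in polynomial time without an oracle or a measurement model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a causal graphical model when the number, the state spaces and the positions of its hidden variables are unknown. Kivva, Rajendran, Ravikumar and Aragam solved this problem for discrete hidden variables given an oracle for a mixture with exponentially many components, and assuming that observed variables have no children. We remove both requirements. Take any DAG of bounded in-degree on discrete variables, $n$ of which are observed. Suppose that each hidden variable has, for every other vertex, at least $n^\alpha$ children that it does not share with that vertex, where $\alpha>0$ is any constant. If the conditional probability tables are slightly perturbed at random, a polynomial-time algorithm recovers the hidden variables, their values, and the Markov equivalence class of the whole graph. Edges may run in either direction between observed and hidden variables, hidden variables need not have observed children, and all variables may be binary. Without the perturbation the problem is intractable, under a hardness assumption for sparse noisy parities.

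## 1 Introduction

A causal explanation of raw data usually involves variables that nobody recorded. Discovering these variables, together with the graph that relates them, is an old goal in the study of Bayesian networks [3] and the central goal of causal representation learning [2].

Kivva et al. [1] approached this goal without linearity assumptions. They showed that discrete hidden variables and their joint distribution can be read off from the mixture models that they induce on the observations. Their discussion leaves two problems open.

The first is scalability. With $m$ hidden variables the mixture has at least $2^m$ components, and learning it is delegated to an oracle. The second is the *measurement model*, the assumption that observed variables have no children.

This paper solves both problems for smoothed networks in which hidden variables have many children. The algorithm receives only independent observational samples, and the graph need not have layers.

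**Overview.** The algorithm takes the network apart one vertex at a time. Each step has three parts:

1. Predict each known variable from the other known variables.
2. Find a variable whose prediction behaves like that of a sink, and remove it. The prediction takes finitely many values, and these encode the configuration of its remaining neighbors, including the hidden ones.
3. Compare the codes from different steps to isolate new hidden variables, which then count as known.

The main difficulty is that newly found variables are slightly wrong. Their errors corrupt later predictions and can leak the value being predicted. Losing even a constant factor per step would make the sample size exponential. We show that the leakage, summed over all steps, is at most the entropy of the errors. Each hidden variable is decoded by a vote among many steps, so the total error satisfies a contraction inequality.

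**Contributions.**

1. (Section 3) We give a polynomial-time algorithm for smoothed networks with hidden variables in arbitrary positions (Theorem 3.1). When hidden variables have no observed parents, the latent DAG may also be dense and unperturbed (Theorem 3.2).
2. (Section 4) We give a test for removing a vertex that needs no prior knowledge of its hidden neighbors.
3. (Section 5) We prove that decoding errors do not accumulate.
4. (Appendix D) We prove conditional hardness without the perturbation, even for measurement models that satisfy the nondegeneracy and subset conditions of [1] (Theorem 3.3).

**Previous work.** For measurement models, several authors have replaced the oracle by uniqueness of tensor decompositions, following Allman et al. [4]. Chen et al. [7] use pure children. Lee and Gu [5] use two triangular blocks in the bipartite graph. Zhang, Wang and Gu [6] prove generic identifiability under a weaker condition, and consistency for a fixed number of variables. These results need far fewer children than ours, and [5, 6] allow continuous observations. Both [5] and [6] work with the full table of latent configurations.

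Efficient algorithms are known for trees [8], linear models [9], layered networks with random wiring [10], noisy-OR networks with independent causes [11], and models with anchors [12]. Edges out of observed variables have been treated for a single latent class [13] and for linear models [14]. We know of no earlier polynomial-time guarantee for general discrete mechanisms with many hidden variables in arbitrary positions.

**Prediction and elimination.** Several of our tools are borrowed. The perturbation model follows smoothed analysis [15, 16]. Nodewise logistic regression comes from [17, 18], and denoising by predicting a masked coordinate appears in [19]. Recursive elimination is used for fully observed networks in [20]. Intersecting views to extract shared variables goes back to [21] and is used in [1, 22]. Our last step is a version of the PC algorithm [23].

**Notation.** Let $G$ be a DAG on $V=X\cup H$, with $n$ observed vertices $X$ and $m$ hidden vertices $H$. We write $V_S$ for the variables at $S\subseteq V$, and $\mathrm{pa}_R,\mathrm{ch}_R$ for parents and children in the induced subgraph $G[R]$. The bipartite graph of edges from $H$ to $X$ is $\Gamma$.

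For the analysis we fix a topological order of $G$. The words "earlier" and "last", and the symbol $<$ between vertices, refer to it. Distances between distributions are in $\ell_1$, and $\mathrm{Ent}$ denotes Shannon entropy.

## 2 Background

The joint distribution is $\mathbb P(V)=\prod_v\pi_v(V_v\mid V_{\mathrm{pa}(v)})$. We call $\pi_v$ the *table* of $v$. It has one *row* for each configuration of the parents.

### 2.1 Assumptions

Fix constants $d\ge1$, $q\ge2$, $\sigma>0$ and $\alpha\in(0,1]$, and put $D=n^\alpha$.

**Assumption 2.1 (Sparsity).** Every vertex $v$ has at most $d$ parents and takes values in $\{0,\dots,q_v-1\}$, where $2\le q_v\le q$.

**Assumption 2.2 (Subset condition with multiplicity).** For every hidden $u$ and every vertex $w\ne u$,
$$|\mathrm{ch}(u)\setminus\mathrm{ch}(w)|\ge D.$$

The children counted here may themselves be hidden. For a measurement model, replacing $D$ by $1$ gives the subset condition of [1], without which identifiability can fail [1, Appendix C].

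**Assumption 2.3 (Smoothed tables).** Arbitrary tables $\theta_v$ with entries at least $q\sigma$ are fixed first. Then, for each row $y$ and each state $a\ne0$,
$$\pi_v(a\mid y)=\theta_v(a\mid y)+\xi_{v,y,a},$$
where the $\xi_{v,y,a}$ are independent and uniform on $[-\sigma,\sigma]$. Normalization determines $\pi_v(0\mid y)$.

The perturbation $\xi$ is drawn once, and all samples come from the resulting network. The algorithm sees neither $\theta$ nor $\xi$.

**Observation 2.4.** Every table entry is at least $\sigma$. Hence any configuration of $k$ vertices has probability at least $\sigma^k$, even conditionally on vertices that precede all $k$ of them. Counting edges gives $mD\le d(n+m)$, so $|V|\le2n$ for large $n$.

**Example 2.5.** Cut a chain $X_1\to\dots\to X_n$ into $\sqrt n$ equal segments. For $i<\sqrt n$, let $H_i$ be a parent of every variable in segments $i$ and $i+1$. For $i>1$, let it also be a child of the last variable in segment $i-1$. Assumptions 2.1 and 2.2 hold with $d=3$ and $\alpha=1/2$, although only one observed variable is childless.

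### 2.2 Masked posteriors

Suppose that $\mathbb P(V_R)$ is Markov with respect to $G[R]$, and write $T_c=\mathbb P(V_c\mid V_{\mathrm{pa}_R(c)})$. The *blanket* $B$ of $v\in R$ consists of its parents, its children, and the other parents of its children, all in $G[R]$. The *masked posterior*
$$\mu_v(a)=\mathbb P(V_v=a\mid V_{R\setminus v})\ \propto\prod_{c\in\{v\}\cup\mathrm{ch}_R(v)}T_c\big|_{V_v=a}\tag{1}$$
depends only on $V_B$. We write $\mu_v^b$ for its value when $V_B=b$, and put $\omega_v(b)=\log\big(\mu_v^b(1)/\mu_v^b(0)\big)$.

In a measurement model, the vectors $\mu_v^b$ of an observed variable are exactly the components of its marginal mixture. Estimating $\mu_v$ therefore tells us which component generated each sample. This takes the place of the oracle.

## 3 Recovery of the latent causal graph

**Theorem 3.1.** *Fix $d,q,\sigma,\alpha$ and $\beta>0$. There is an algorithm, depending only on these constants, that uses $n^{O(1)}$ samples of $X$ and $n^{O(1)}$ time and has the following property. Under Assumptions 2.1–2.3 and for all large $n$, with probability at least $1-n^{-\beta}$ over the perturbation and the samples, it outputs*

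*(a) the number of hidden variables and the number of states of each;*

*(b) a circuit $\hat H$ such that $\mathbb P(\hat H(X)\neq H)\le n^{-\beta}$;*

*(c) the Markov equivalence class of $G$, as a DAG on $X\cup H$.*

*These outputs are correct up to renaming the hidden variables and the states of each.*

Part (b) decodes all hidden variables at once, so the tables of any DAG in the class can then be estimated by counting. Sections 4 and 5 describe the algorithm and state the main lemmas. The proofs are in Appendices A–C.

**Unrestricted latent DAGs.** The latent DAG in [1] is arbitrary. We can keep this freedom while allowing edges among the observed variables.

**Theorem 3.2.** *Suppose that no edge points from $X$ to $H$. Let the hidden vertices have between $2$ and $q$ states, any number of parents, and fixed tables with entries at least $\sigma$. Impose Assumptions 2.1 and 2.3 only on observed vertices, and count only observed children in Assumption 2.2. Then (a), (b) and $\Gamma$ can be recovered with the same guarantees.*

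**Necessity of the perturbation.** We use a special case of the dual-distance form of the sparse noisy parity assumption [25, 26].

> *Sparse parity hypothesis.* Let $A_m\in\mathbb F_2^{n\times m}$, with $n\le m^2$, be any sequence of matrices with three ones per row in which no nonempty set of at most $m^{1/4}$ rows sums to zero. Let $s$ be uniform, and let $e$ have independent Bernoulli$(1/4)$ entries. Then polynomial-size circuits distinguish $A_ms+e$ from uniform only with advantage $m^{-\omega(1)}$.

**Theorem 3.3.** *Consider binary measurement models with independent uniform hidden variables that satisfy Assumptions 2.1 and 2.2 with $d=4$ and $\alpha=1/6$. Require also that, for each observed $v$, the numbers $\pi_v(1\mid y)$ lie in $[1/4,3/4]$ and differ pairwise by at least $1/30$. Under the sparse parity hypothesis, no polynomial-time algorithm recovers $\Gamma$ with probability at least $2/3$ for all such models.*

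**Parameters.** From now on $n$ is large, and implicit constants depend only on $d,q,\sigma,\alpha,\beta$. We use the constants
$$Q=q^d,\qquad K=dq,\qquad \eta=\sigma^{K+1},\qquad W=3Q/\sigma,$$
and the tolerances
$$\kappa=D^{-1/8},\qquad \Delta=n^{-\beta-d-3},\qquad \rho=\Delta^2,\qquad \tau=\rho^5 .$$
Note that $2^K>Q$ and $K\ge 2d$. Let $r$ be an integer constant with $\kappa^r\le\tau/n$.

## 4 Learning an elimination order

We first describe an ideal elimination process that depends only on the graph. The algorithm will reproduce it from data.

### 4.1 Terminal vertices

Markov equivalent DAGs can have different sinks, so we use a wider notion.

**Definition 4.1.** Let $v$ have blanket $B$ in $G[R]$, and put $F=B\cup\{v\}$. We call $v$ *terminal* if every $c\in F$ with $c\ge v$ has all earlier vertices of $F$ as parents.

Every sink of $G[R]$ is terminal.

Our test must work without knowing how a configuration of $B$ splits into variables. For a set $I$ of configurations, put $p(a,I)=\mathbb P(V_v=a,\,V_B\in I)$. A *minor* is an expression of one of the forms
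$$p(a,I_1)p(a',I_2)-p(a',I_1)p(a,I_2),\qquad p(a,I_1)p(a,I_4)-p(a,I_2)p(a,I_3),$$
where $a\ne a'$ and the sets involved are nonempty and pairwise disjoint.

**Lemma 4.2.** *Suppose that $\mathbb P(V_R)$ is Markov with respect to $G[R]$.*

*(a) If $v$ is terminal, then $B$ consists of at most $d$ neighbors of $v$, and $\mathbb P(V_{R\setminus v})$ is Markov with respect to $G[R\setminus v]$.*

*(b) If $v$ is not terminal, then some minor vanishes.*

### 4.2 Blocks and units

Put $R_1=V$. At step $t$ we remove a vertex $v_t$ that is terminal in $G[R_t]$, record its blanket $B_t$, and put $R_{t+1}=R_t\setminus v_t$.

**Definition 4.3.** At step $t$, a *block* is a nonempty intersection of one or more of $B_1,\dots,B_{t-1}$. The *support* of a block $S$ is $\{s<t:S\subseteq B_s\}$. A *unit* is either an observed vertex of $R_t$, or an inclusion-minimal block that is contained in $H\cap R_t$ and has support of size at least $D/2$.

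Units are the variables known to the algorithm. They are pairwise disjoint. A unit may consist of several hidden vertices that have not yet been told apart.

A block is determined by its support. Order the units by listing the observed ones by index, followed by the blocks in lexicographic order of support. In the *ideal run*, $v_t$ is the first unit that is a single terminal vertex. This run does not depend on $\xi$.

**Lemma 4.4.** *If a hidden vertex $u\in R_t$ has fewer than $D/2$ children in $R_t$, then $\{u\}$ is a unit. Consequently the ideal run removes every vertex.*

Call a vertex of $R_t$ *heavy* if it is hidden and has more than $\sqrt D$ children in $R_t$. Call it *light* otherwise. By Lemma 4.4, every light vertex is a unit by itself.

### 4.3 Consequences of the perturbation

Call step $t$ *sharp* if the vectors $\mu_{v_t}^b$ are at mutual distance at least $\kappa$. Let $\mathrm{dep}(u,w\mid S)$ be the largest absolute $2\times2$ subdeterminant of the matrices $\mathbb P(V_u=\cdot,V_w=\cdot,V_S=s)$, over all $s$.

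**Lemma 4.5.** *With probability $1-O(n^{-\beta-1})$ over $\xi$, the following hold at every step of the ideal run, with $R=R_t$.*

*(a) Let $v\in R$ have blanket $B$. If $b\ne b'$ differ only on the last $\min(K,|B|)$ vertices of $B$, then $|\omega_v(b)-\omega_v(b')|\ge\Delta$.*

*(b) All minors of a terminal vertex have absolute value at least $\Delta$.*

*(c) At least three quarters of the steps in the support of any hidden unit are sharp.*

*(d) There are coefficients $|\lambda_{j,w,a}|\le W$ with the following property. Outside one event of $\mathbb P$-probability at most $\tau/n$, for every unit $U$, heavy vertex $w$ and state $a$,*
$$\Big|\frac1{|J_w|}\sum_{j\in J_w}\lambda_{j,w,a}\mathbf 1[V_j=1]-\mathbf 1[V_w=a]\Big|\le\kappa,\qquad J_w=\mathrm{ch}_R(w)\setminus U.$$

*(e) Let $S\subseteq V\setminus\{u,w\}$ have at most $d$ vertices. If $u$ and $w$ are adjacent in $G$, or have a common child in $S$, then $\mathrm{dep}(u,w\mid S)\ge\Delta$.*

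Part (d) says that a heavy vertex is close to a linear function of its children. A polynomial regression can therefore make use of that vertex before it has been discovered.

## 5 Learning the hidden variables

### 5.1 The algorithm

At step $t$ the algorithm constructs a *label* $Y_t$. This is a function of $X$ that is meant to name the configuration of $B_t$. Every estimate below uses fresh samples.

**Algorithm 1.** For $t=1,2,\dots$:

1. **Units.** Compute the blocks and units from $Y_1,\dots,Y_{t-1}$, as in Appendix B.1. When a block $S$ first becomes a unit, each label in its support gives a guess of $V_S$. Let the *decoder* $\hat V_S$ be the plurality of these guesses, and never change it. For observed $v$ put $\hat V_v=V_v$. If there are no units, stop.
2. **Regression.** For each unit $U$, fit $g_U=\mathrm{softmax}(\phi_a)_a$ to $\hat V_U$ by minimizing log-loss. Each $\phi_a$ is a polynomial of degree at most $(2r+1)d$ in the indicators $\mathbf 1[\hat V_{U'}=a']$ of the other units. Its *norm*, the sum of its absolute coefficients, is at most $n^2$.
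3. **Clustering.** Call a sampled value of $g_U$ *popular* if at least an $\eta/2$ fraction of the sample lies within $2\rho$ of it. Choose a maximal set of popular values at mutual distance greater than $6\rho$, and call them *centers*. The label $Y$ of $U$ is the center nearest to $g_U$.
4. **Test.** The unit $U$ passes if both of the following hold on a new sample.
   - (T1) There are at most $Q$ centers, all their coordinates are at least $\eta/2$, and all but an $\eta/2$ fraction of the values of $g_U$ lie within $6\rho$ of a center.
   - (T2) All minors of the empirical table of $(\hat V_U,Y)$ exceed $\Delta/2$ in absolute value.
5. **Removal.** Remove the first unit that passes, and keep its label as $Y_t$.

The output consists of the decoders of the removed hidden units. The algorithm aborts if an instruction cannot be carried out, or if it attempts more than $2n$ removals.

Each regression is a convex problem of polynomial dimension. Its loss is $O(n^2)$ and is $O(1)$-Lipschitz in the coefficients, in the $\ell_1$ norm. By a net argument and Hoeffding's inequality, polynomial time and samples bring its population loss within $\tau$ of the optimum. Likewise, all empirical frequencies used in the proofs are within $\rho$ of their expectations.

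These guarantees fail with probability $n^{-\omega(1)}$. We assume them from now on, together with the conclusions of Lemma 4.5. Remaining probabilities refer to a new draw of $V$.

### 5.2 Ideas behind the recovery

Let $\zeta_S=\mathbb P(\hat V_S\ne V_S)$, after naming states consistently. Let $Z_t$ be the sum of $\zeta_S$ over all decoders built in steps $1,\dots,t$. Put $e_t=\mathbb E\|g_{v_t}-\mu_{v_t}\|^2$.

Call step $t$ *correct* if it removes the same vertex as the ideal run and $Y_t$ names the configuration of $B_t$ with error at most $\rho^2$.

**Lemma 5.1.** *If all earlier steps are correct, then step $t$ finds the units of the ideal run. If also $R_t\ne\emptyset$ and $Z_t\le n\tau$, then step $t$ is correct. If in addition it is sharp, then $Y_t$ errs with probability at most $16e_t/\kappa^2$.*

**Lemma 5.2 (Contraction).** *If steps $1,\dots,t$ are correct and $Z_t\le n\tau$, then*
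$$Z_{t+1}\le O(D^{-1/8})\,(Z_t+n\tau).$$

A wrong decoder harms a regression in two ways. It may leak the target, which costs $O(Z_t\log n+n\tau)$ over the whole run. It may also misreport a neighbor of the target. A heavy neighbor can be read from its children instead, and a light hidden vertex has few neighbors left, so this costs only $O(D^{5/8}Z_t)$. Voting then multiplies the total by $O(D^{-3/4})$.

## 6 Discussion

In a smoothed network of bounded in-degree, hidden variables with sufficiently many distinguishing children can be found in polynomial time, wherever they lie in the graph. Structure learning then proceeds as if they had been observed.

The result has three main limitations. The exponent of the running time is large and depends on $d$ and $\alpha$, and we make no claim of practical efficiency. All variables have finitely many states. Finally, the proof uses $D=n^\alpha$ to keep the degrees and norms of its polynomials bounded. We do not know whether polylogarithmically many children suffice for polynomial time on general DAGs.

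## References

1. B. Kivva, G. Rajendran, P. Ravikumar, B. Aragam. Learning latent causal graphs via mixture oracles. NeurIPS, 2021. arXiv:2106.15563.
2. B. Schölkopf et al. Toward causal representation learning. *Proc. IEEE*, 2021.
3. G. Elidan, N. Lotner, N. Friedman, D. Koller. Discovering hidden variables: a structure-based approach. NIPS, 2000.
4. E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.
5. S. Lee, Y. Gu. On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.
6. W. Zhang, Y. Wang, Y. Gu. Discrete causal representation learning. arXiv:2603.25017.
7. Z. Chen et al. Learning discrete latent variable structures with tensor rank conditions. arXiv:2406.07020.
8. E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. STOC, 2005.
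9. A. Anandkumar, D. Hsu, A. Javanmard, S. Kakade. Learning linear Bayesian networks with latent variables. ICML, 2013.
10. S. Arora, A. Bhaskara, R. Ge, T. Ma. Provable bounds for learning some deep representations. arXiv:1310.6343.
11. S. Arora, R. Ge, T. Ma, A. Risteski. Provable learning of noisy-or networks. arXiv:1612.08795.
12. Y. Halpern, S. Horng, D. Sontag. Anchored discrete factor analysis. arXiv:1511.03299.
13. B. Mazaheri, S. Gordon, Y. Rabani, L. Schulman. Causal discovery in mixtures of populations. arXiv:2311.07454.
14. X. Dong et al. A versatile causal discovery framework to allow causally-related hidden variables. ICLR, 2024.
15. D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.
16. A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. STOC, 2014.
17. J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 1975.
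18. P. Ravikumar, M. Wainwright, J. Lafferty. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Ann. Statist.*, 2010.
19. J. Batson, L. Royer. Noise2Self: blind denoising by self-supervision. ICML, 2019.
20. E. Mokhtarian, S. Akbari, A. Ghassami, N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. KDD Workshop on Causal Discovery, 2021.
21. P. Gács, J. Körner. Common information is far less than mutual information. *Probl. Control Inform. Theory*, 1973.
22. D. Yao et al. Multi-view causal representation learning with partial observability. arXiv:2311.04056.
23. P. Spirtes, C. Glymour, R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.
24. T. Verma, J. Pearl. Equivalence and synthesis of causal models. UAI, 1990.
25. M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.
26. B. Applebaum, I. Damgård, Y. Ishai, M. Nielsen, L. Zichron. Secure arithmetic computation with constant computational overhead. CRYPTO, 2017.

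## A The ideal run. Proofs for Section 4

### A.1 Proof of Lemma 4.2

Write $F_{<c}$ for the vertices of $F$ before $c$, and similarly $F_{\ge c}$ and $F_{>c}$.

(a) Every $c\in F_{\ge v}$ is $v$ or a child of $v$. So $\mathrm{pa}_R(c)\subseteq F$, and hence $\mathrm{pa}_R(c)=F_{<c}$. In particular $B$ consists of neighbors of $v$. The last vertex of $F$ has all the others as parents, so $|B|\le d$.

The factors of $\mathbb P(V_R)$ that involve $v$ multiply to $\mathbb P(V_{F_{\ge v}}\mid V_{F_{<v}})$. Summing over $V_v$ gives
$$\prod_{c\in F_{>v}}\mathbb P(V_c\mid V_{F_{<c}\setminus v}).$$
These are the required factors for $G[R\setminus v]$.

(b) Choose $c\in F_{\ge v}$ and $z\in F_{<c}$ such that $z$ is not a parent of $c$. If $c$ is $v$ or a child of $v$, then $\mathrm{pa}_R(c)\subseteq F$ and $V_c\perp V_z\mid V_{\mathrm{pa}_R(c)}$.

Otherwise $c>v$, and $c$ is not adjacent to $v$. The vertices of $R$ up to $c$ form an ancestral set of $G[R]$ in which $c$ has no children. The blanket $B'$ of $v$ in this set is therefore contained in $B\setminus c$, and $V_v\perp V_c\mid V_{B'}$.

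In every case we have an independence of the form $V_v\perp V_z\mid V_S$ or $V_c\perp V_z\mid(V_v,V_S)$, with all vertices other than $v$ in $B$. Fix a value of $V_S$. In the first form, the two sets given by $V_z\in\{0,1\}$ make a minor of the first kind vanish. In the second form, the four sets given by $(V_c,V_z)\in\{0,1\}^2$ make a minor of the second kind vanish. ∎

### A.2 Proof of Lemma 4.4

Let $w\ne u$. More than $D/2$ vertices of $\mathrm{ch}(u)\setminus\mathrm{ch}(w)$ have been removed, and at most $d$ of them are parents of $w$. So some $v_s$ is a child of $u$ and is not adjacent to $w$. By Lemma 4.2(a), $u\in B_s$ and $w\notin B_s$.

Thus $\{u\}$ is a block, and its support has more than $D/2$ elements. It follows that every sink of $G[R_t]$ is a terminal unit, so the run continues while $R_t\neq\emptyset$. ∎

### A.3 Proof of Lemma 4.5

We begin with a density bound. Condition on the tables of the vertices before $c$. A row of $T_c$ is a weighted average of the rows of $\pi_c$ that extend it. The weights are at least $\sigma^d$ and are fixed by the conditioning. Distinct entries of $T_c$ with nonzero state involve disjoint sets of perturbations. Hence:

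$(*)$ Given the earlier tables, $T_c$ has density $O(1)$ on the space of conditional probability tables.

**(a)** Let $b\ne b'$ be any configurations of $B$. Let $c$ be the last vertex in the product (1) for which they differ on $\{c\}\cup\mathrm{pa}_R(c)$. In $\omega_v(b)-\omega_v(b')$, the terms of later vertices cancel. The terms of earlier vertices are determined by the tables before $c$. The term of $c$ is
$$\log T_c(x_1)-\log T_c(x_2)-\log T_c(x_3)+\log T_c(x_4),$$
where $x_1,\dots,x_4$ are the four distinct cells selected by $(V_B,V_v)=(b,1),(b,0),(b',1),(b',0)$.

The cells $x_1$ and $x_4$ lie in different rows: the rows differ at $v$ if $c\ne v$, and at a parent of $v$ if $c=v$. Moving mass into $x_1$ from another cell of its row therefore increases the term at rate at least $1$. By $(*)$ and Fubini's theorem,
$$\Pr_\xi\big(|\omega_v(b)-\omega_v(b')|<\varepsilon\ \big|\ \text{tables before }c\big)=O(\varepsilon).\tag{2}$$

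Now let $b,b'$ differ only on the set $S$ of the last $\min(K,|B|)$ vertices of $B$. A child of $v$ whose factor involves $S$ must itself lie in $S$. So at most $K+1$ factors contribute, and there are only $O(1)$ distinct differences for each pair $(t,v)$. A union bound gives failure probability $O(n^2\Delta)$.

**(b)** Condition on the tables before $v$. This fixes the law of $V_{F_{<v}}$. Applying $(*)$ successively shows that $(T_c)_{c\in F_{\ge v}}$ has joint density $O(1)$. These tables parametrize $\mathbb P(V_{F_{\ge v}}\mid V_{F_{<v}})$, and so does the pair
$$\big(\mathbb P(V_{F_{>v}}\mid V_{F_{<v}}),\ \mathbb P(V_v\mid V_B)\big).$$
This pair lies in the convex region where all entries are at least $\eta$. On that region, the change of coordinates from the pair to $(T_c)$ is rational with denominators bounded below. It is thus Lipschitz, and it increases volume by a factor $O(1)$.

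Fix a minor and some $b\in I_1$. Moving mass into the cell $(a\mid b)$ of $\mathbb P(V_v\mid V_B)$ from another cell of its row increases the minor at rate $\Omega(1)$. The set on which the minor has absolute value below $\Delta$ therefore has volume $O(\Delta)$, and hence probability $O(\Delta)$. There are $O(n^2)$ minors in all.

**(c)** Let $c_t$ be the last vertex of $B_t\cup\{v_t\}$. Whether step $t$ is sharp depends only on the tables up to $c_t$. The coordinates of $\mu^b_{v_t}$ are at least $\eta$, so
$$|\omega_{v_t}(b)-\omega_{v_t}(b')|\le\|\mu^b_{v_t}-\mu^{b'}_{v_t}\|/\eta .\tag{3}$$
The factor of $c_t$ involves all of $B_t$, so (2) applies with $c=c_t$ to every pair $b\neq b'$. Given the tables before $c_t$, the step thus fails to be sharp with probability $O(\kappa)$.

A vertex equals $c_t$ for at most $d+1$ steps, since $v_t$ is that vertex or one of its parents. Consider a fixed set of $s\ge D/2$ steps. If more than $s/4$ of them are not sharp, then at least $s/(4d+4)$ steps with distinct $c_t$ are not sharp. Exposing the tables in order bounds the probability of this by
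$$2^s\,O(\kappa)^{s/(4d+4)}\le2^{-s}.$$
Take a union bound over the polynomially many supports.

**(d)** For a child $j$ of $w$, put
$$\lambda_{j,w,a}=\frac3{\sigma^2}\sum_{y:\,y_w=a}\xi_{j,y,1}.$$
Generate $\xi$ and one sample together in topological order, drawing the table of each vertex just before its value. Given everything before $j$, the row $y^*$ used by $j$ is fixed and its perturbation is fresh. The perturbations are centered with variance $\sigma^2/3$, so
$$\mathbb E\big[\lambda_{j,w,a}\mathbf 1[V_j=1]\mid\text{past}\big]=\mathbb E\big[\lambda_{j,w,a}\,(\theta_j(1\mid y^*)+\xi_{j,y^*,1})\mid\text{past}\big]=\mathbf 1[V_w=a].$$

The set $J_w$ does not depend on $\xi$, and $|J_w|\ge\sqrt D-d\ge\sqrt D/2$. Azuma's inequality bounds the joint probability of a deviation larger than $\kappa$ by $\exp(-\Omega(D^{1/4}))$. Take a union bound over $(t,U,w,a)$, and then apply Markov's inequality over $\xi$.

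**(e)** Put $p_{ab}=\mathbb P(V_u=a,V_w=b,V_S=\mathbf 1)$ and consider $p_{11}p_{00}-p_{10}p_{01}$.

If $u\to w$, increasing $\xi_{w,\mathbf 1,1}$ increases $p_{11}$ at rate $\Omega(1)$, decreases $p_{10}$, and leaves $p_{00}$ and $p_{01}$ unchanged. If $c\in S$ is a common child, increasing $\xi_{c,\mathbf 1,1}$ increases $p_{11}$ at rate $\Omega(1)$ and leaves the other three unchanged. The rates, and the bound $p_{00}=\Omega(1)$, follow from Observation 2.4.

In either case the determinant has absolute value below $\Delta$ with probability $O(\Delta)$. There are $O(n^{d+2})$ triples $(u,w,S)$. ∎

## B Analysis of the algorithm. Proofs for Section 5

### B.1 Computing the units

Assume that the steps before $t$ are correct. Call two values of $(Y_s,Y_{s'})$, or of $(Y_s,X_i)$, *compatible* if they occur together with frequency above $\eta/2$. The corresponding true probabilities are either zero or at least $\eta$. Thus two values are compatible exactly when the configurations they name agree on their common vertices.

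Represent a set $S\subseteq B_s$ by the equivalence relation "agrees on $S$" on the values of $Y_s$. These relations have the following properties.

- Two values agree on $B_s\cap B_{s'}$ exactly when they are compatible with a common value of $Y_{s'}$.
- The relations for $S$ and $S'$ together generate the relation for $S\cap S'$, because the configurations form a product space.
- We have $S\subseteq S'$ exactly when the relation for $S'$ refines that for $S$. The empty set has a single class.
- We have $X_i\in S$ exactly when each class is compatible with only one state of $X_i$.

The algorithm can therefore list the blocks inside each $B_s$, find their supports, and decide which are minimal and purely hidden. Equal supports identify the same block in different labels. Compatibility matches its classes across those labels, so the guesses in a vote use the same names.

A minimal block that contains a removed hidden vertex is that vertex alone, so it is recognized as already removed. This determines the units in polynomial time.

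### B.2 A key lemma

Fix a step $t$ whose predecessors are correct, put $R=R_t$, and fix a unit $U$.

**Linear forms for the vertices.** Define linear forms in the decoded indicators of the units other than $U$. For light $w\notin U$, put $\ell_{w,a}=\mathbf 1[\hat V_w=a]$. For heavy $w$, in reverse topological order, put
$$\ell_{w,a}=\frac1{|J_w|}\sum_{j\in J_w}\lambda_{j,w,a}\,\ell_{j,1}.$$

Let $M(w,j)=W/|J_w|$ for heavy $w$ and $j\in J_w$, and let $M$ be zero elsewhere. Put $N=\sum_{i\ge0}M^i$. If $A$ is the adjacency matrix of $G$, then entrywise
$$M\le\bar M:=(2W/\sqrt D)A,\qquad N\le\bar N:=\sum_{i\ge0}\bar M^i .$$
The column sums of $\bar M$ are at most $2dW/\sqrt D\le D^{-1/4}$. So the column sums of $\bar N$ are at most $2$.

The row sums of $M^i$ are at most $\min\{W^i,\,2nD^{-i/4}\}$. Since $D=n^\alpha$, the row sums of $N$ are $O(1)$. In particular every $\ell_{w,a}$ has norm $O(1)$.

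Outside the exceptional event of Lemma 4.5(d), unrolling the recursion gives
$$\big|\ell_{w,a}-\mathbf 1[V_w=a]\big|\le O(\kappa)+\sum_{j\text{ light}}N(w,j)\,\mathbf 1[\hat V_j\ne V_j].$$
For a set $B$ of vertices at which the forms are defined, put
$$f(B)=\kappa^{-1}\sum_{w\in B}\ \sum_{j\text{ light}}N(w,j)\,\zeta_j\ \le\ 2Z_t/\kappa .\tag{4}$$
By Markov's inequality, the forms $\ell_{w,a}$ with $w\in B$ are all within $O(\kappa)$ of their indicators, except with probability $f(B)+\tau/n$.

**Amplification.** Let
$$\psi(x)=\sum_{i=r+1}^{2r+1}\binom{2r+1}{i}x^i(1-x)^{2r+1-i}.$$
The polynomial $\psi$ is divisible by $x^{r+1}$, and $1-\psi$ is divisible by $(1-x)^{r+1}$. For $S\subseteq B$ with $|S|\le d$ and a configuration $s$ of $S$, consider
$$\prod_{w\in S}\psi(\ell_{w,s_w}).\tag{5}$$
This polynomial has degree at most $(2r+1)d$ and norm $O(1)$. Outside the same event of probability $f(B)+\tau/n$, it is within $O(\tau/n)$ of $\mathbf 1[V_S=s]$.

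**The error record.** Let $\mathcal E_t$ record, for each decoder built so far, either the symbol "correct" or its wrong output. There are $O(n)$ decoders, since each $B_s$ has at most $2^d$ subsets. An entry with error probability $\zeta$ has entropy at most $\zeta\log(eQ/\zeta)=O(\zeta\log n+\tau)$. Hence
$$\mathrm{Ent}(\mathcal E_t)=O(Z_t\log n+n\tau).\tag{6}$$

**Lemma B.1.** *Let $U=\{v\}$ have blanket $B$, and let $k=1+|\mathrm{ch}_R(v)|$. Then*
$$\mathbb E\|g_U-\mu_v\|^2=O\Big(I(V_v;\mathcal E_t\mid V_{R\setminus v})+k\big(f(B)+\zeta_v\big)+\tau\Big).$$

*Proof.* Put $h=\mathrm{Ent}(V_v\mid V_{R\setminus v})$, and let $\iota$ be the mutual information in the statement.

For each $a$, the logarithm of the product in (1) is a sum of $k$ bounded functions, each of at most $d$ vertices of $B$. Expand these functions in indicators and substitute (5). The result is an admissible $\phi_a$ of norm $O(k)$.

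When the approximations hold and $\hat V_v=V_v$, the loss of this predictor is $-\log\mu_v(V_v)+O(\tau)$. In every case its loss is $O(k)$. Therefore
$$\mathrm{Loss}(g_U)\le h+O\big(k(f(B)+\zeta_v)+\tau\big).\tag{7}$$

For a lower bound, let $\nu$ be the conditional law of $V_v$ given $(V_{R\setminus v},\mathcal E_t)$. Then
$$\mathbb E\,\mathrm{Ent}(\nu)=h-\iota,\qquad \mathbb E\,\mathrm{KL}(\nu\,\|\,\mu_v)=\iota .$$
The other units lie in $R\setminus v$. Their decoded values, and hence $g_U$, are therefore functions of $(V_{R\setminus v},\mathcal E_t)$. So is the event $\mathcal O=\{\hat V_v=V_v\}$. Discarding the loss outside $\mathcal O$ gives
$$\mathrm{Loss}(g_U)\ge\mathbb E\big[\mathbf 1_{\mathcal O}\big(\mathrm{Ent}(\nu)+\mathrm{KL}(\nu\,\|\,g_U)\big)\big]\ge h-\iota-\zeta_v\log q+\mathbb E\big[\mathbf 1_{\mathcal O}\,\mathrm{KL}(\nu\,\|\,g_U)\big].$$

Compare this with (7). Pinsker's inequality now gives the claimed bound for both $\mathbb E\|\nu-g_U\|^2$ and $\mathbb E\|\nu-\mu_v\|^2$. The complement of $\mathcal O$ contributes at most $4\zeta_v$ to the first of these. The triangle inequality finishes the proof. ∎

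### B.3 Proof of Lemma 5.1

The first assertion was proved in B.1. Assume now that $Z_t\le n\tau$. By (4), (6) and Lemma B.1, every unit $U=\{v\}$ satisfies
$$\mathbb E\|g_U-\mu_v\|^2\le n^3\tau\le\rho^4 .$$
Call a sample *accurate* if $\|g_U-\mu_v\|\le\rho$. A sample is accurate with probability at least $1-\rho^2$. We consider three kinds of unit.

*Case 1: $U=\{v\}$ and $|B|\le K$.* Each configuration $b$ has probability at least $\eta$, and each coordinate of $\mu_v^b$ is at least $\eta$. By Lemma 4.5(a) and the estimate used in (3), the least distance $\gamma$ between the vectors $\mu^b_v$ satisfies $\gamma\ge\eta\Delta\ge20\rho$.

Fewer than an $\eta/2$ fraction of the samples are inaccurate. For each $b$, at least an $\eta/2$ fraction are accurate and have $V_B=b$. Hence accurate values are popular, and every popular value is within $3\rho$ of some $\mu_v^b$. There is consequently exactly one center for each $b$, and it lies within $3\rho$ of $\mu^b_v$.

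The label is right whenever $\|g_U-\mu_v\|<\gamma/4$. Its error is thus at most $\rho^2$, and also at most $16\,\mathbb E\|g_U-\mu_v\|^2/\gamma^2$.

Test (T1) holds whenever $B$ has at most $Q$ configurations, and in particular when $v$ is terminal. The empirical minors are within $O(\rho)$ of the true ones. By Lemmas 4.2(b) and 4.5(b), test (T2) holds exactly when $v$ is terminal.

*Case 2: $U=\{v\}$ and $|B|>K$.* Suppose there are at most $Q$ centers, all with coordinates at least $\eta/2$. Condition on all but the last $K$ vertices of $B$. There are at least $2^K>Q$ ways to complete the configuration, each of conditional probability at least $\eta$. By Lemma 4.5(a), their values of $\omega_v$ differ pairwise by at least $\Delta$.

Two distributions within $7\rho$ of one center have log-odds that differ by $O(\rho)<\Delta$. So for some completion, $\mu_v$ is farther than $7\rho$ from every center. Thus $g_U$ is farther than $6\rho$ from every center with probability at least $\eta-\rho^2$, and (T1) fails.

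*Case 3: $|U|\ge2$.* By Lemma 4.4, every vertex of $U$ is heavy. Take $\phi_a=n\prod_{w\in U}\psi(\ell_{w,a_w})$. Outside an event of probability $f(U)+\zeta_U+\tau/n$, the loss of this predictor is at most $Qe^{-n/2}$. Its loss is always $O(n)$. Hence $\mathrm{Loss}(g_U)=o(1)$.

If (T1) held, then with probability at least $1/2$ all coordinates of $g_U$ would be at most $1-\eta/4$. The expected loss would then be at least $\eta/8$. So (T1) fails.

A unit therefore passes exactly when it is a single terminal vertex. The algorithm removes $v_t$, and Case 1 gives both bounds on the error of $Y_t$. ∎

### B.4 Proof of Lemma 5.2

Apply Lemma B.1 to $v_s$ at each step $s\le t$. Here $k\le d+1$, because $v_s$ is terminal. Write $M_s,N_s,f_s$ for the objects of B.2 at that step, with $U=\{v_s\}$ and $B=B_s$. We sum each term of the lemma over $s$.

*Leakage.* The record $\mathcal E_s$ is a function of $\mathcal E_t$. So
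$$\sum_{s\le t}I(V_{v_s};\mathcal E_s\mid V_{R_{s+1}})\le\sum_{s\le t}\Big(\mathrm{Ent}(\mathcal E_t\mid V_{R_{s+1}})-\mathrm{Ent}(\mathcal E_t\mid V_{R_s})\Big)\le\mathrm{Ent}(\mathcal E_t).$$
By (6), this is $O(Z_t\log n+n\tau)$.

*Wrong targets.* The vertices $v_s$ are distinct, so $\sum_s\zeta_{v_s}\le Z_t$.

*Wrong neighbors.* Fix a hidden vertex $j$. We bound the coefficient of $\zeta_j$ in $\kappa\sum_sf_s$, using the entrywise inequality $N_s\le \mathrm{Id}+M_s\bar N$.

The identity matrix contributes only when $j$ is light and $j\in B_s$. Each such step removes a neighbor of $j$. Once $j$ is light, at most $\sqrt D+d$ of its neighbors remain. This bounds the first contribution.

Next fix an edge $w\to i$. Each step with $w\in B_s$ removes a neighbor of $w$. At most $d$ of these steps remove a parent. In the others, $|J_w|$ takes distinct values. Summing the harmonic series gives
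$$\sum_{s:\,w\in B_s}M_s(w,i)=O(\log n).$$
The second contribution is therefore at most
$$O(\log n)\sum_{i,w}A(w,i)\bar N(i,j)=O(\log n).$$
Together these give $\sum_sf_s=O(\kappa^{-1}\sqrt D\,Z_t)=O(D^{5/8}Z_t)$.

Adding the three bounds, we obtain
$$\sum_{s\le t}e_s=O(D^{5/8}Z_t+n\tau).\tag{8}$$

*Voting.* Consider any decoder built by step $t+1$. It is a vote over a set $\mathcal S\subseteq\{1,\dots,t\}$ with $|\mathcal S|\ge D/2$. If it errs, at least half of the voters err. By Lemma 4.5(c), at least $|\mathcal S|/4$ sharp voters then err. Markov's inequality and Lemma 5.1 bound the error of the decoder by
$$\frac4{|\mathcal S|}\sum_{s\in\mathcal S}\frac{16e_s}{\kappa^2}\le128\,D^{-3/4}\sum_{s\in\mathcal S}e_s .$$
Each step votes in at most $2^d$ decoders. Hence $Z_{t+1}=O(D^{-3/4})\sum_{s\le t}e_s$, and (8) completes the proof. ∎

## C Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** We have $Z_1=0$. For large $n$, Lemmas 5.1 and 5.2 show by induction that every step is correct and that $Z_t\le n\tau$ throughout. By Lemma 4.4, each hidden vertex is eventually removed as a unit by itself. This gives (a).

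The decoders of these units are simultaneously correct except with probability $n\tau\le n^{-\beta}$. Evaluating the labels and votes in order is a computation of polynomial size. This gives (b).

For (c), use decoded samples to estimate every $\mathrm{dep}(u,w\mid S)$ with $|S|\le d$ to within $O(\rho)$. These quantities do not depend on the names of states. Say that $S$ *separates* $u$ and $w$ if the estimate is below $\Delta/2$.

By Lemma 4.5(e), adjacent vertices are never separated. Nonadjacent vertices $u<w$ are separated by $\mathrm{pa}(w)$. This determines the skeleton.

Now let $u-c-w$ be a path with $u<w$ nonadjacent. If $c$ is a collider, no separating set contains it, again by Lemma 4.5(e). Otherwise $c$ belongs to the separating set $\mathrm{pa}(w)$. This determines the v-structures. Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures [24].

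The total failure probability is $O(n^{-\beta-1})\le n^{-\beta}$. ∎

**Proof of Theorem 3.2.** Choose a topological order with the hidden vertices first. Regress, test and remove only observed units. In the definitions of heavy vertices, $J_w$ and $A$, count only observed children. When no observed vertex remains, run instruction 1 once more and stop.

The last remaining observed vertex is always a sink, so the ideal run removes all of $X$. The proof of Lemma 4.5(a)–(d) uses perturbations only at tested vertices, their children, and members of the sets $J_w$. All of these are now observed.

The bound on in-degrees is likewise needed only at observed vertices, because no parent of a hidden vertex is ever removed. Observation 2.4 still holds, with $mD\le dn$. Thus Lemmas 5.1 and 5.2 apply.

At the end, every hidden vertex is a unit by Lemma 4.4, and the decoders of these units give (a) and (b). Finally, a hidden vertex $u$ is a parent of $v_s$ exactly when $s$ is in the support of $\{u\}$. This gives $\Gamma$. ∎

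## D Hardness if Assumption 2.3 is violated. Proof of Theorem 3.3

**The graph.** Take $m=4k$ hidden bits, in four groups of size $k$. Take $D_0=\lfloor k^{1/4}\rfloor$ batches of $k$ observed bits, so that $n=D_0k$. Match each batch to each group by an independent uniform bijection. Each observed bit then has four parents, and each hidden bit has $D_0$ children.

The probability that some two hidden bits share four children is at most $6k^2(D_0/k)^4=o(1)$. When no two do, Assumption 2.2 holds, because $D_0-3\ge n^{1/6}$ for large $k$.

Choose $t\le k^{1/3}$ observed bits, and drop one parent from each. Expose the $3t$ retained parents one at a time. Each repeats an earlier one with conditional probability at most $2t/k$. For every hidden bit to occur an even number of times, there must be at least $3t/2$ repeats. The expected number of choices for which this happens is at most
$$\Big(\frac{eD_0k}{t}\Big)^t\,4^t\,2^{3t}\Big(\frac{2t}k\Big)^{3t/2}=O\big(D_0\sqrt{t/k}\big)^t=O(k^{-1/12})^t .$$
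The sum over $t\ge1$ is $o(1)$.

So there is a graph $\Gamma$ that satisfies Assumption 2.2 and has the following property. However one parent is dropped from each observed bit, the resulting incidence matrix meets the conditions of the sparse parity hypothesis.

Some permutation of the observed bits changes the family of child sets, since $4k<\binom n{D_0}$. This gives a second graph $\Gamma'\neq\Gamma$ with the same properties.

**The tables.** Each observed bit independently picks $j\in\{1,2,3,4\}$ with probability $2^{j-1}/15$. It reports the parity $p_j$ of its parents other than the $j$th, flipped with probability $1/4$. Thus
$$\pi_v(1\mid y)=\frac14+\frac1{30}\sum_{j=1}^42^{j-1}p_j(y).$$
The map $y\mapsto(p_1,\dots,p_4)$ is its own inverse on $\mathbb F_2^4$. The sixteen values therefore lie in $[1/4,3/4]$ and are spaced $1/30$ apart.

**The reduction.** Conditionally on the choices $j$, a sample of $X$ has the form $A_ms+e$ of the hypothesis. By averaging over these choices, one sample is indistinguishable from uniform. By a hybrid argument, so are polynomially many independent samples.

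Suppose that a polynomial-time algorithm succeeds with probability at least $2/3$ on both models. A polynomial-size circuit can run it and compare its output with a fixed family of child sets. On uniform samples, the algorithm must therefore output $\Gamma$ with probability at least $2/3-o(1)$. It must also output $\Gamma'$ with probability at least $2/3-o(1)$. This is a contradiction. ∎
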